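# Exact Killing Rates for Restore Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Restore sampler explores a state space with a Markov process, kills that process at a state-dependent rate, and restarts it elsewhere. The rate has to make a given target distribution invariant. Holl, Singh and Seidel proposed a rate for restarts that depend on the exit point. We show that their rate is correct for all local dynamics only when this dependence is absent.

We then solve the underlying problem. For general local dynamics and an arbitrary transfer kernel, we determine *all* integrable killing rates that make the target invariant. We give a necessary and sufficient condition for their existence and construct the smallest one. Non-explosion is part of the conclusion. For the Jump Restore algorithm, no history-dependent rule needs fewer transfers than the smallest rate.

We also give an explicit unbiased scheme for dynamics that change from tour to tour, with a sharp second-moment bound, and the sharp threshold in the comparison with Metropolis–Hastings.

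## 1 Introduction

A Markov chain Monte Carlo renderer has to explore the neighborhood of an important light path and also find important paths elsewhere. Restore assigns these tasks to separate mechanisms. A Markov process with generator $L$ moves locally and is killed at a rate $k$. A transfer kernel $\mu$ then selects the starting point of the next *tour*. Whether the resulting process samples the target $\pi=p\lambda$ depends on the choice of $k$.

*Known results and their limitations.* For a state-independent transfer $\mu=u\lambda$, Wang, Pollock, Roberts and Steinsaltz [2] introduced the rate
$$k=\frac{L^*p+cu}{p}.\tag{1}$$
They proved invariance for certain symmetric diffusions and jump processes, with $k$ locally bounded and under further integrability conditions [2, Theorems 16 and 22]. Their Remark 5 describes the obstacles to a general proof: the rate is unbounded, and a core for the generator is hard to find.

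Holl, Singh and Seidel [1] allow $\mu$ to depend on the exit point and propose
$$k=\frac{L^*p+c\mu^*p}{p}.\tag{2}$$
Their main theorem [1, Section A] asserts that $\pi(Af)=0$ for the generator $A$ of the resulting process. Such an infinitesimal identity does not by itself give invariance. Moreover, for state-dependent $\mu$ it already fails on two states (Section 4.1).

*Our results and how they remove these limitations.* The first two items form our main result, Theorem A.3.

1. A measurable rate $k\ge0$ with $\pi(k)<\infty$ makes $\pi$ invariant **if and only if** $\pi L=k\pi-(k\pi)\mu$. We need no reversibility, densities, local boundedness or core.
2. We decide when such a rate exists and list all of them. There is a pointwise smallest one, and its mean is given by a variational formula.
3. Formula (2) is correct for all local dynamics only if $\mu$ is state-independent (Corollary A.4).
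4. For Jump Restore, the same variational formula gives the least transfer frequency among all lifetime rules. The target density may vanish (Theorem A.5).
5. For tour-dependent dynamics and state-dependent transfers, an explicit rate makes each tour unbiased. Its second moment is at most four times that of importance sampling, and four is optimal (Theorem B.1).
6. Jump Restore dominates the continuous-time Metropolis–Hastings (MH) sampler with large step probability $\ell$ as soon as $c\ge\ell$. This threshold is sharp for every nonatomic target (Theorem B.2).

*Outline of this work.* Section 2 reviews earlier work, and Section 3 fixes the setting. Sections 4 and 5 describe the results for Restore and Jump Restore. The formal statements and their proofs are in Appendices A and B.

## 2 Related work

*The Restore framework.* McKimm et al. [3] adapt a state-independent regeneration distribution in order to make the rate small. In our problem the transfer kernel is prescribed. Holl [4] constructs general concatenations of Markov processes, identifies their generator and studies sufficient conditions for invariance.

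*Invariance under added jumps.* Echeverría's theorem [5, Theorem 4.9.17] turns infinitesimal invariance into a stationary solution of a martingale problem, under assumptions on the state space and on the domain of the operator. Invariant laws of deterministic flows with jumps are studied in [8, 9]. Our proof uses the resolvent series and the accounting of mass from the perturbation theory of Kato [6] and Voigt [7].

*Stopping rules.* The iteration that produces our smallest rate is the filling scheme of Chacon and Ornstein [10] and Rost [11]. The least mean time needed to carry one law to another along a Markov chain is studied by Baxter and Chacon [12] and by Lovász and Winkler [13]. Taken alone, Theorem A.3(b) is a version of this classical theory, and we include a short proof. Our contribution there is to show that it classifies Restore rates.

*Variance comparisons.* Ordering asymptotic variances through Dirichlet forms is standard [14, 15]. The independence sampler is analyzed through its ordered weights and compared with importance sampling in [16]; see also [17]. Our second-moment estimate follows the pattern of Hardy's inequality [18].

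## 3 Markov processes

### 3.1 Operator-theoretic viewpoint

Let $(E,\mathcal E)$ be a measurable space, $\mathcal E_b$ the bounded measurable functions, and $\pi$ a probability measure. Inside a product of kernels, a function acts by multiplication. We write $k\pi$ for the measure with $\pi$-density $k$, $\pi(k)$ for the integral, and $|\nu|$ for the mass of a positive measure $\nu$.

By *local dynamics* we mean a progressively measurable, time-homogeneous Markov process $Y$ with infinite lifetime, whose laws $\mathrm P_x$ are measurable in $x$. Its semigroup is $(\kappa_t)$, and its resolvent is $U_\alpha=\int_0^\infty e^{-\alpha t}\kappa_t\,dt$.

Our only regularity assumption is that $\kappa_th\to h$ pointwise as $t\downarrow0$, for all $h$ in some subset of $\mathcal E_b$ that separates finite signed measures. This holds for every right-continuous process on a metric space. It also holds for the continuous-time embedding of every Markov chain.

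The generator is $Lf=\lim_{t\downarrow0}(\kappa_tf-f)/t$, defined on the set $\mathcal D(L)\subseteq\mathcal E_b$ where the limit is uniform. For a finite signed measure $\eta$ we write
$$\pi L=\eta\quad\text{if}\quad\pi(Lf)=\eta(f)\ \text{ for all }f\in\mathcal D(L).$$
Then $\eta(E)=0$, because $L1=0$. If $\pi=p\lambda$ and $p$ lies in the domain of the $\lambda$-adjoint $L^*$ on $L^1(\lambda)$, then $\pi L=(L^*p)\lambda$. We take $p$ normalized throughout.

### 3.2 Lifetime restriction

Let $k:E\to[0,\infty)$ be measurable, let $K_t=\int_0^tk(Y_s)\,ds\in[0,\infty]$, and let $\xi\sim\operatorname{Exp}(1)$ be independent of $Y$. A tour occupies the times at which $K_t<\xi$. Its *lifetime* $\tau$ is the supremum of these times.

The tour ends *regularly* if $\tau<\infty$ and $K_\tau=\xi$. Given $Y$, this happens in $dt$ with probability $k(Y_t)e^{-K_t}dt$. The *exit point* is $Y_\tau$, which for càdlàg paths equals $Y_{\tau-}$ almost surely. The only other way for a tour to end is that $K$ jumps to infinity. We put
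$$S_tf(x)=\mathrm E_x\big[e^{-K_t}f(Y_t)\big],\qquad V_\alpha=\int_0^\infty e^{-\alpha t}S_t\,dt .$$

## 4 The Restore framework

Let $\mu$ be a Markov kernel on $E$. After a regular exit at $z$, the *Restore process* $X$ starts a new tour from $\mu(z,\cdot)$. It is sent to a cemetery state if a tour ends irregularly or if infinitely many tours accumulate in finite time.

Sorting paths by the number of transfers gives the transition function of $X$:
$$T_t=\sum_{n\ge0}T_t^{(n)},\qquad T^{(0)}_t=S_t,\qquad T_t^{(n+1)}=\int_0^tT_s^{(n)}k\mu S_{t-s}\,ds.\tag{3}$$
Splitting the integral gives $T^{(n)}_{s+t}=\sum_{j\le n}T_s^{(j)}T_t^{(n-j)}$ by induction. Hence $(T_t)$ is a sub-Markov semigroup.

**Definition 4.1.** The rate $k$ is **admissible** if $\pi(k)<\infty$ and $\pi T_t=\pi$ for all $t\ge0$.

For an admissible rate, the process started from $\pi$ never reaches the cemetery. By (3), it makes on average $\pi(k)$ transfers per unit time. Integrability of $k$ therefore means that the transfers have finite mean cost. Every rate of the form (1) or (2) has $\pi(k)=c$.

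### 4.1 Ensuring invariance

Theorem A.3 shows that an integrable rate is admissible exactly when $\eta=\pi L$ exists and $\nu=k\pi$ solves the *balance equation*
$$\nu-\nu\mu=\eta.\tag{4}$$
In terms of densities, this reads $kp=L^*p+\mu^*(kp)$. Formula (2) has $cp$ in place of the last $kp$. It treats the exit points as if their law were $\pi$, whereas their law is proportional to $k\pi$.

To solve (4), define
$$\nu_0=0,\qquad\nu_{n+1}=(\eta+\nu_n\mu)^+,\qquad\nu_*=\sup_n\nu_n,\tag{5}$$
and
$$C=\sup\{\eta(f):f\in\mathcal E_b,\ f-\mu f\le1\}.\tag{6}$$
The assumptions of [1, Section A] include
$$\pi=p\lambda,\quad p>0,\quad p\in\mathcal D(L^*),\quad\mu(x,\cdot)\ll\lambda\ \text{ for all }x.\tag{H}$$
Under (H), an admissible rate exists if and only if $C<\infty$. The smallest one is $k_*=d\nu_*/d\pi$, and $\pi(k_*)=C$.

*Example.* Let $E=\{0,1\}$, let $\pi$ be uniform, and let $Y$ flip at rate one, so that $L^*p=0$. Take
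$$\mu=\begin{pmatrix}3/4&1/4\\1/2&1/2\end{pmatrix}.$$
Both (H) and the further hypothesis $\lambda(\mu^*L^*p)=0$ of [1] hold. Formula (2) gives $k=c\,(5/4,3/4)$. Then $X$ moves from $0$ to $1$ at rate $1+5c/16$ and back at rate $1+6c/16$. So $\pi$ is not invariant for any $c>0$. The admissible rates are $c\,(4/3,2/3)$ with $c\ge0$.

*Invariant local dynamics.* If $\pi L=0$, the admissible rates are the $\pi$-densities of the finite $\mu$-invariant measures. For a symmetric transfer density on the unit cube and $p>0$, the rate $c/p$ is admissible.

*State-independent global dynamics.* Here (4) reads $k\pi=\eta+\pi(k)\mu$. Under (H), the admissible rates are therefore exactly the nonnegative functions of the form (1). This extends the invariance results of [2] to all local dynamics and adds their converse.

*Short-range global dynamics.* Suppose that $\eta^-\le c\,\mu^n(x,\cdot)$ for some $c$ and $n$ and for all $x$. Then $C\le cn$. Indeed, if $f-\mu f\le1$ and, without loss of generality, $\sup f=0$, then
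$$\eta(f)\le\eta^-(-f)\le-c\,\mu^nf(x)\le c\,(n-f(x))\quad\text{for all }x.$$
For instance, assume (H) on a torus with Lebesgue measure $\lambda$, and let $\mu(x,\cdot)$ be uniform on a ball of fixed radius around $x$. Some power of $\mu$ dominates a positive multiple of $\lambda$. Whenever $L^*p$ is bounded below, the admissible rates are thus exactly $k_*+c/p$ with $c\ge0$.

### 4.2 Estimation

The rate $k_*$ is in general not a local expression. An explicit alternative exists if a tour may remember the density $u_i$ from which it was started:
$$k_i=\frac{L_i^*p+c_iu_i}{p}.\tag{7}$$
For a transfer density $u(z,\cdot)$, take $u_i=u(z_{i-1},\cdot)$, where $z_{i-1}$ is the previous exit point. Formula (2) is the $\pi$-average of this rate over $z_{i-1}$.

Theorem B.1 shows that with (7) the tour integral
$$W_i(f)=c_i\int_0^{\tau_i}f(Y^i_t)\,dt\tag{8}$$
has conditional mean $\pi(f)$. This holds even if $L_i$, $u_i$ and $c_i$ are chosen from the whole past. The concatenation need not be Markov on $E$ in this setting. Accordingly, the theorem concerns tour integrals and time averages rather than the law at a fixed time.

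## 5 The Jump Restore algorithm

Jump Restore is the case $L=\zeta-\mathrm{id}$ for a Markov kernel $\zeta$. Here $\eta=\pi\zeta-\pi$ always exists.

### 5.1 Arbitrary lifetimes

Light transport densities vanish on large sets. We therefore also allow the value $k=\infty$, meaning immediate transfer.

More generally, consider an arbitrary *lifetime rule*. Local moves are drawn from $\zeta$ at the times of a unit Poisson process with respect to some filtration. Transfers are drawn from $\mu$ at stopping times of that filtration, with several allowed at one instant. Each draw has the stated law given everything that precedes it. The number $N_t$ of transfers up to time $t$ is assumed integrable.

We call the rule *consistent* if $t^{-1}\int_0^t\mathrm E\,h(X_s)\,ds\to\pi(h)$ for all $h\in\mathcal E_b$. Its *frequency* is $\liminf_{t\to\infty}\mathrm EN_t/t$.

Theorem A.5 shows, for all $\pi$, $\zeta$ and $\mu$, that a consistent rule of finite frequency exists if and only if $C<\infty$. The least frequency is then $C$, and a killing rate attains it.

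### 5.2 Comparison with Metropolis–Hastings

Let $\mu$ be a probability measure equivalent to $\pi$, and put $r=d\pi/d\mu$. Let $\zeta_0$ be a $\pi$-reversible small step kernel, and let $\zeta_1$ be the MH kernel with independent proposal $\mu$. As in [1, Section B], the reference sampler has generator
$$L_\ell=(1-\ell)\zeta_0+\ell\zeta_1-\mathrm{id},\qquad0<\ell\le1 .$$
We compare it with the Restore process whose generator is
$$Af=a(\zeta_0f-f)+\frac cr\,\big(\mu(f)-f\big),\qquad a\ge1-\ell,\quad c>0.\tag{9}$$

The setting of [1] is $a=1$. The threshold claimed there is $c\ge\ell/(2p_\lambda)$, where $p_\lambda$ is the mass of the unnormalized density. Theorem B.2 shows that the correct threshold is $c\ge\ell$. It also covers $a=1-\ell$ and $c=\ell$, where both samplers draw the same mean numbers of small and large steps per unit time.

## 6 Conclusion

The integrable killing rates that make a Restore process invariant are exactly the nonnegative solutions of one balance equation, and the filling scheme gives the smallest of them. A rate that remembers its starting density gives explicit unbiased estimators for changing dynamics. Our results are theoretical. We have not run rendering experiments, and evaluating $k_*$ efficiently in a renderer remains open.

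## References

[1] S. Holl, G. Singh, H.-P. Seidel. Jump Restore Light Transport. *ACM Trans. Graph.* 44(6), 2025, with supplemental Sections A and B. arXiv:2409.07148.

[2] A. Q. Wang, M. Pollock, G. O. Roberts, D. Steinsaltz. Regeneration-enriched Markov processes with application to Monte Carlo. *Ann. Appl. Probab.* 31, 2021. Numbering as in arXiv:1910.05037.

[3] H. McKimm, A. Q. Wang, M. Pollock, C. P. Robert, G. O. Roberts. Sampling using adaptive regenerative processes. arXiv:2210.09901.

[4] S. Holl. Concatenation of Markov processes. arXiv:2410.17384.

[5] S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[6] T. Kato. On the semi-groups generated by Kolmogoroff's differential equations. *J. Math. Soc. Japan* 6, 1954.

[7] J. Voigt. On substochastic $C_0$-semigroups and their generators. *Transport Theory Statist. Phys.* 16, 1987.

[8] W. Biedrzycka, M. Tyran-Kamińska. Existence of invariant densities for semiflows with jumps. *J. Math. Anal. Appl.* 435, 2016.

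[9] D. Czapla. On the existence and uniqueness of stationary distributions for some piecewise deterministic Markov processes with state-dependent jump intensity. arXiv:2303.11576.

[10] R. V. Chacon, D. S. Ornstein. A general ergodic theorem. *Illinois J. Math.* 4, 1960.

[11] H. Rost. Markoff-Ketten bei sich füllenden Löchern im Zustandsraum. *Ann. Inst. Fourier* 21, 1971.

[12] J. R. Baxter, R. V. Chacon. Stopping times for recurrent Markov processes. *Illinois J. Math.* 20, 1976.

[13] L. Lovász, P. Winkler. Reversal of Markov chains and the forget time. *Combin. Probab. Comput.* 7, 1998.

[14] L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8, 1998.

[15] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.

[16] J. S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.* 6, 1996.

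[17] G. Deligiannidis, A. Lee. Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* 28, 2018.

[18] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*, Chapter IX. Cambridge University Press, 1952.

## A Invariance of the Restore process

We work with resolvents, so the domain of the generator of $X$ is never needed.

**Lemma A.1.** *Let $\alpha>0$ and let $\eta$ be a finite signed measure. Then $\pi L=\eta$ if and only if $\pi=(\alpha\pi-\eta)U_\alpha$. There is at most one such $\eta$.*

*Proof.* Suppose that $\delta U_\alpha=0$ for a finite signed measure $\delta$. The resolvent equation gives $\delta U_{\alpha'}=0$ for all $\alpha'>0$. Letting $\alpha'\to\infty$ in $\alpha'\delta U_{\alpha'}h=0$ and using the assumption of Section 3.1 gives $\delta=0$. So every $U_\alpha$ is injective on finite signed measures.

We use two standard facts [5, Chapter 1]. First, $U_\alpha(\alpha-L)f=f$ for $f\in\mathcal D(L)$. Second, if $\|\kappa_tg-g\|_\infty\to0$, then $U_\alpha g\in\mathcal D(L)$ and $(\alpha-L)U_\alpha g=g$.

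If $\pi=(\alpha\pi-\eta)U_\alpha$, integrating $(\alpha-L)f$ against both sides gives $\pi(Lf)=\eta(f)$.

Conversely, let $\pi L=\eta$. The second fact applies to $g=U_1h$ for every $h\in\mathcal E_b$, and it gives $\pi(g)=(\alpha\pi-\eta)(U_\alpha g)$. Thus $\big(\pi-(\alpha\pi-\eta)U_\alpha\big)U_1=0$. Injectivity gives the identity and the uniqueness of $\eta$. ∎

Fix $\alpha>0$ and write $U=U_\alpha$ and $V=V_\alpha$. Along every path,
$$\int_0^tk(Y_s)e^{-K_s}ds\le1-e^{-K_t}.$$
If $k$ is bounded, then also $\int_0^tk(Y_s)e^{-(K_t-K_s)}ds=1-e^{-K_t}$. Multiply these relations by $e^{-\alpha t}f(Y_t)$ with $f\ge0$, integrate, and use the Markov property at time $s$. This gives
$$V+VkU\le U,\qquad\text{and}\qquad U=V+UkV\ \text{ for bounded }k.\tag{10}$$
Applying the inequality to the constant function $\alpha$ yields
$$\alpha V1+Vk\le1.\tag{11}$$

**Lemma A.2.** *Let $\nu=k\pi$ be finite, let $\beta$ be a positive measure with $|\beta|=|\nu|$, and put $\gamma=\alpha\pi+\beta$. Then*
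$$\pi L=\nu-\beta\quad\Longleftrightarrow\quad\pi=\gamma V .$$

*Proof.* By Lemma A.1, the left side is equivalent to $\pi=(\gamma-\nu)U$.

Assume this identity. Let $V^{[n]}$ be the killed resolvent for the rate $k_n=k\wedge n$. By (10),
$$\pi=(\gamma-\nu)V^{[n]}+(k_n\pi)V^{[n]}=\gamma V^{[n]}-\big((k-k_n)\pi\big)V^{[n]} .$$
The last measure has mass at most $\pi(k-k_n)/\alpha$, which tends to zero. Since $\int_0^tk_n(Y_s)\,ds\uparrow K_t$, we have $\gamma V^{[n]}\downarrow\gamma V$ setwise. Hence $\pi=\gamma V$.

Conversely, if $\pi=\gamma V$, then (10) gives $\pi+\nu U\le\gamma U$. Both sides have the finite mass $1+|\nu|/\alpha$, so they are equal. ∎

**Theorem A.3.** *Let $Y$ be any local dynamics, $\mu$ any Markov kernel and $\pi$ any probability measure.*

*(a) A measurable $k:E\to[0,\infty)$ with $\pi(k)<\infty$ is admissible if and only if*
$$\pi L=k\pi-(k\pi)\mu .$$

*In particular, no rate is admissible unless $\eta=\pi L$ exists. Suppose that it does.*

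*(b) The sequence (5) is increasing, and $|\nu_*|=C$. If $C=\infty$, then (4) has no finite positive solution. If $C<\infty$, its finite positive solutions are exactly the measures $\nu_*+m$, where $m\ge0$ is finite and $m\mu=m$.*

*(c) An admissible rate exists if and only if $C<\infty$ and $\nu_*\ll\pi$. Up to $\pi$-null sets, the admissible rates are then exactly*
$$k=\frac{d\nu_*}{d\pi}+\frac{dm}{d\pi},\qquad m\ge0\text{ finite},\quad m\mu=m,\quad m\ll\pi .$$
*The condition $\nu_*\ll\pi$ holds whenever $\eta^+\ll\pi$ and $\pi\mu\ll\pi$, and in particular under (H).*

*Proof.* (a) Put $\nu=k\pi$, $\gamma=\alpha\pi+\nu\mu$ and $J=Vk\mu$. By (3), the resolvent of $X$ is
$$R=\int_0^\infty e^{-\alpha t}T_t\,dt=\sum_{n\ge0}J^nV=V+Rk\mu V.\tag{12}$$

If $k$ is admissible, then $\alpha\pi R=\pi$, and (12) gives $\pi=\gamma V$. Lemma A.2 with $\beta=\nu\mu$ gives the balance equation.

Conversely, assume the balance equation. Lemma A.2 gives $\gamma V=\pi$. Hence $\gamma J=\nu\mu$, that is, $\alpha\pi=\gamma-\gamma J$. Telescoping gives
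$$\alpha\pi\sum_{j<n}J^jV=\pi-\gamma J^nV .$$
By (11),
$$\alpha|\gamma J^nV|\le|\gamma J^n|-|\gamma J^{n+1}| .$$
The right sides sum to at most $|\gamma|<\infty$, so $|\gamma J^nV|\to0$. Therefore $\alpha\pi R=\pi$, and this holds for every $\alpha>0$.

Fix $B\in\mathcal E$. Uniqueness of Laplace transforms gives $\pi T_s(B)=\pi(B)$ for almost every $s$. Hence, for every $t$,
$$\pi T_t(B)=\alpha\pi RT_t(B)=\alpha\int_0^\infty e^{-\alpha s}\,\pi T_{s+t}(B)\,ds=\pi(B).$$

(b) The map $\nu\mapsto(\eta+\nu\mu)^+$ preserves order. By induction, $(\nu_n)$ increases and stays below every finite positive solution $\nu$ of (4). Such a solution also satisfies $\eta(f)=\nu(f-\mu f)\le|\nu|$ for every $f$ in (6). Thus $C\le|\nu|$.

If $\nu_*$ is finite, then (5) gives $\nu_*\ge\eta+\nu_*\mu$. Both sides have the same total mass, because $\eta(E)=0$. So $\nu_*$ solves (4). It follows that $C\le|\nu_*|$, whether or not $\nu_*$ is finite.

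For the reverse inequality, let $B_j$ be a positive Hahn set of $\eta+\nu_{j-1}\mu$, so that $\nu_j=1_{B_j}(\eta+\nu_{j-1}\mu)$. Fix $n$ and define
$$h_{n+1}=1,\qquad h_j=1_{B_j}\,\mu h_{j+1}\quad\text{for }j=n,\dots,1.$$
Then $0\le h_j\le1$ and
$$\nu_j(\mu h_{j+1})=\eta(h_j)+\nu_{j-1}(\mu h_j).$$
Summing over $j$ gives $|\nu_n|=\eta(f)$ for $f=h_1+\dots+h_n$. Moreover,
$$f\le\mu h_2+\dots+\mu h_{n+1}\le\mu f+1 .$$
Hence $|\nu_n|\le C$ for all $n$, and so $|\nu_*|=C$.

Finally, let $C<\infty$. For any finite positive solution $\nu$, the difference $\nu-\nu_*$ is positive and $\mu$-invariant. Conversely, adding such a measure to $\nu_*$ preserves (4).

(c) Combine (a) and (b), noting that $\nu_*+m\ll\pi$ if and only if both summands are absolutely continuous. The last statement follows by induction from $\nu_{n+1}\le\eta^++\nu_n\mu$. ∎

*Integrability cannot be dropped from (a).* Let $E=\mathbb Z$, let $p$ be a positive probability mass function, let $Y$ be constant, and take $\mu(x,\cdot)=\delta_{x+1}$ and $k=1/p$. Then $k\pi$ is counting measure, so $k\pi=(k\pi)\mu$ and $\pi L=0$. But the mean total duration of all tours is at most $\sum_xp(x)=1$, so $X$ explodes.

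*Integrability is often automatic.* Suppose that $\mu(x,\cdot)\ge\rho$ for all $x$ and some positive measure $\rho\ne0$, as in the state-independent case. Then $\pi T_t=\pi$ for all $t$ implies $\pi(k)<\infty$.

Indeed, (12) gives $\pi(k)\,|\rho V|\le1$, which suffices unless $\rho V=0$. In that case $\rho R=0$. Then $R=V+JR$ and (11) give $1=\alpha\pi R1\le1-|\rho|\,\pi(Vk)$. Hence $\pi(Vk)=0$, so $\pi=\alpha\pi V$ and $\pi(k)=0$.

**Corollary A.4.** *Assume (H), fix $c>0$, and suppose that the rate (2) is nonnegative. It is admissible if and only if*
$$\mu^*\big(L^*p+c\mu^*p-cp\big)=0.\tag{13}$$
*If (2) is admissible for all local dynamics for which it is defined and nonnegative, then $\mu(\cdot,B)$ is $\pi$-almost everywhere constant for every $B\in\mathcal E$.*

*Proof.* Inserting $\nu=\eta+c\pi\mu$ into (4) gives (13).

For the second claim, the choice $L=0$ gives $\pi\mu^2=\pi\mu$. So (13) reduces to $\eta\mu=0$. Put $w=\min(1,c\mu^*p/p)$ and note that $\pi(w)>0$. For a probability measure $\rho\ll\pi$, consider the jump process with generator $Lf=w\,(\rho(f)-f)$. It has
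$$\eta=\pi(w)\rho-w\pi\ge-c\pi\mu,$$
so (2) is nonnegative. Hence $\rho\mu=(w\pi)\mu/\pi(w)$. The right side does not depend on $\rho$, which proves the claim. ∎

**Theorem A.5.** *Let $\zeta$ and $\mu$ be arbitrary Markov kernels, and let $\eta=\pi\zeta-\pi$.*

*(a) Every consistent lifetime rule has frequency at least $C$.*

*(b) Let $C<\infty$, and write the Lebesgue decomposition of $\nu_*$ as $k\pi+1_D\nu_*$ with $\pi(D)=0$. Kill at rate $k$ outside $D$ and transfer immediately on $D$. The resulting process leaves $\pi$ invariant and, started from $\pi$, has frequency $C$.*

*Proof.* (a) Let $f$ be as in (6), let $x_0$ be the initial state, and let $z_j$ be the exit points. Conditioning at each local move and at each transfer gives
$$\mathrm Ef(X_t)-\mathrm Ef(x_0)=\int_0^t\mathrm E\,Lf(X_s)\,ds+\mathrm E\sum_{j\le N_t}(\mu f-f)(z_j).$$
The last term is at least $-\mathrm EN_t$. Divide by $t$ and use consistency with $h=Lf$. This gives $\liminf\mathrm EN_t/t\ge\eta(f)$.

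(b) Put $G=\sum_{j\ge0}(1_D\mu)^j$ and $H=G1_{E\setminus D}$. The sub-Markov kernel $H$ gives the first position of the $\mu$-chain outside $D$. Let $\theta=\pi\zeta+(k\pi)\mu$. The balance equation for $\nu_*$ reads
$$\nu_*+\pi=\theta+(\nu_*+\pi)1_D\mu .$$
Iterating gives $\theta G\le\nu_*+\pi$.

In particular $\theta G$ is finite, so the $\mu$-chain started from $\theta$ leaves $D$ almost surely. Thus $|\theta H|=|\theta|=1+\pi(k)$. We also have
$$\theta H\le1_{E\setminus D}(\nu_*+\pi)=(1+k)\pi.$$
The masses agree, so $\theta H=(1+k)\pi$.

Complete $H$ to the Markov kernel $\bar H(x,\cdot)=H(x,\cdot)+(1-H(x,E))\pi$. Then $\theta\bar H=\theta H$, and the last identity becomes
$$\pi\zeta\bar H-\pi=k\pi-(k\pi)\mu\bar H .$$
By Theorem A.3(a), $\pi$ is invariant for Jump Restore with local kernel $\zeta\bar H$, transfer kernel $\mu\bar H$ and rate $k$.

In this stationary process, the points to which $\bar H$ is applied arrive with intensity $\theta$ per unit time. The added part of $\bar H$ is therefore almost surely never used, and the process is the one described in the theorem. Its frequency is $\pi(k)+\theta G(D)\le|\nu_*|=C$. Part (a) gives equality. ∎

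## B Theoretical convergence investigation

We first treat dynamics that change between tours. Let $\pi=p\lambda$ with $p>0$, and let $\mathcal G_i$ be the history up to the end of tour $i$. Before tour $i$, choose the following as measurable functions of the history:

- local dynamics $Y^i$ with $p\in\mathcal D(L_i^*)$;
- a density $u_i>0$ with $\lambda(u_i)\le1$;
- a constant $c_i>0$ for which the rate (7) is nonnegative.

Given $\mathcal G_{i-1}$, the tour starts from $u_i\lambda$, follows $Y^i$ and is killed at rate $k_i$. With probability $1-\lambda(u_i)$ it is empty. Empty tours account for starting points outside the support of the target.

**Theorem B.1.** *Almost surely, every nonempty tour ends regularly. For $f\in L^1(\pi)$, the tour integrals (8) satisfy*
$$\mathrm E[W_i(f)\mid\mathcal G_{i-1}]=\pi(f),\qquad\mathrm E[W_i(f)^2\mid\mathcal G_{i-1}]\le4\int\frac{f^2p^2}{u_i}\,d\lambda .\tag{14}$$
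*The constant $4$ cannot be lowered.*

*If the integrals in (14) are at most a constant $v$, then $n^{-1}\sum_{i\le n}W_i(f)$ is unbiased, has mean squared error at most $4v/n$, and converges almost surely to $\pi(f)$. If such a bound also holds for the constant function $1$, and the $c_i$ stay in a fixed compact subset of $(0,\infty)$, then $t^{-1}\int_0^tf(X_s)\,ds\to\pi(f)$ almost surely.*

*Proof.* Condition on $\mathcal G_{i-1}$, drop the index, and put $\beta=cu\lambda$. By (7), $k\pi-\beta=\pi L$, and so $|\beta|=\pi(k)<\infty$. Lemma A.2 gives
$$\pi=\alpha\pi V_\alpha+\beta V_\alpha\quad\text{for all }\alpha>0.\tag{15}$$

*Mean.* Letting $\alpha\downarrow0$ gives $\beta V_0\le\pi$. So $\mathrm E_x\tau<\infty$ for $\beta$-almost every $x$, and hence for $\pi$-almost every $x$. Therefore $|\alpha\pi V_\alpha|=\mathrm E_\pi[1-e^{-\alpha\tau}]\to0$, and (15) gives $\beta V_0=\pi$. This is the first identity in (14). Moreover, $\beta(V_0k)=\pi(k)=|\beta|$, so a nonempty tour ends regularly almost surely.

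*Second moment.* Since $|W(f)|\le W(|f|)$, monotone convergence lets us assume that $f$ is bounded and nonnegative. Put
$$Z=\int_0^\tau e^{-\alpha t}f(Y_t)\,dt,\qquad g=V_\alpha f,\qquad M=\int\mathrm E_x[Z^2]\,\beta(dx)<\infty .$$
The Markov property gives $\mathrm E_x[Z^2]=2V_{2\alpha}(fg)(x)$. By (15), $\beta V_{2\alpha}\le\pi$, so $M\le2\pi(fg)$. Jensen's inequality gives $\beta(g^2)\le M$. With $b=d\beta/d\pi=cu/p$, the Cauchy–Schwarz inequality yields
$$M\le2\pi(fg)\le2\,\pi(f^2/b)^{1/2}\beta(g^2)^{1/2}\le2\,\pi(f^2/b)^{1/2}M^{1/2}.$$
Thus $cM\le4\lambda(f^2p^2/u)$. As $\alpha\downarrow0$, $cM$ increases to $\mathrm E[W(f)^2]$.

*Sharpness.* On $(0,\infty)$ with Lebesgue measure, take $Y_t=Y_0+t$, $p(x)=xe^{-x}$, $u(x)=e^{-x}$ and $c=1$. Then $L^*p=-p'$ and $k=1$. Let $\varphi(s)=s^{-3/2}1_{[1,n]}(s)$ and $f(x)=\varphi(x/\varepsilon)$. As $\varepsilon\downarrow0$, the probability of being killed while crossing $(0,\varepsilon n]$ tends to zero. Hence
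$$\frac{\mathrm E[W(f)^2]}{\lambda(f^2p^2/u)}\longrightarrow\frac{\int_0^\infty\big(\int_s^\infty\varphi\big)^2ds}{\int_0^\infty s^2\varphi(s)^2\,ds}=\frac{4\log n+O(1)}{\log n}.$$
This tends to $4$ as $n\to\infty$.

*Averages.* The variables $W_i(f)-\pi(f)$ are martingale differences with variance at most $4v$. Orthogonality and the martingale strong law give the claims about their average.

Under the additional assumptions, put $\sigma_n=\sum_{i\le n}\tau_i$ and $s_n=\sum_{i\le n}1/c_i$. Apply the strong law to $(W_i(f)-\pi(f))/c_i$ and to $(W_i(1)-1)/c_i$. Almost surely,
$$\int_0^{\sigma_n}f(X_s)\,ds=\pi(f)\,s_n+o(n),\qquad\sigma_n=s_n+o(n).$$
Here $s_n$ is of order $n$ and $s_{n+1}/s_n\to1$. Apply this to $f^+$ and $f^-$, and use monotonicity between $\sigma_n$ and $\sigma_{n+1}$. ∎

Multiplying $p$ and $c_i$ by a common constant leaves $k_i$ unchanged. As in the state-independent case [1, 3], the normalization constant of $p$ is therefore not needed to estimate $\int fp\,d\lambda$.

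We now turn to the setting of Section 5.2. For either of the two continuous-time processes, started from $\pi$, let
$$\sigma^2(f)=\lim_{t\to\infty}\frac1t\operatorname{Var}\int_0^tf(X_s)\,ds\in[0,\infty],\qquad\mathcal F(g)=\lim_{t\downarrow0}\frac1{2t}\,\mathrm E\big[(g(X_t)-g(X_0))^2\big].$$
We use the subscript $A$ for Restore and $\ell$ for MH.

**Theorem B.2.**

*(a) If $c\ge\ell$, then $\mathcal F_A\ge\mathcal F_\ell$ on $\mathcal E_b$, and $\sigma_A^2(f)\le\sigma_\ell^2(f)$ for all $f\in L^2(\pi)$.*

*(b) If $\pi$ is nonatomic and $c<\ell$, there are a $\pi$-reversible kernel $\zeta_0$ and a bounded $f$ with $\sigma_A^2(f)>\sigma_\ell^2(f)$.*

*Proof.* By Theorem A.3(a), the process (9) started from $\pi$ is stationary and does not explode. It is a pure jump process with jump measure
$$a\,\pi(dx)\zeta_0(x,dy)+c\,\mu(dx)\mu(dy).$$
This measure is symmetric. So is each term in the expansion of the law of $(X_0,X_t)$ by the number of jumps, and hence the process is reversible.

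As $t\downarrow0$, the one-jump term divided by $t$ converges to the jump measure in total variation. The mean number of jumps is $(a+c)t$, so two or more jumps have probability $o(t)$. Let $\mathcal H_j$ be the Dirichlet form of $\zeta_j-\mathrm{id}$. For bounded $g$ we obtain
$$\mathcal F_A(g)=a\mathcal H_0(g)+c\operatorname{Var}_\mu(g),\qquad\mathcal F_\ell(g)=(1-\ell)\mathcal H_0(g)+\ell\mathcal H_1(g).\tag{16}$$

For a reversible process and $\pi(f)=0$, the spectral theorem gives the standard formula (see [15])
$$\sigma^2(f)=2\sup_g\big(2\pi(fg)-\mathcal F(g)\big).\tag{17}$$
The supremum runs over the form domain. It can be restricted to $\mathcal E_b$, because truncating $g$ does not increase $\mathcal F(g)$.

The accepted moves of $\zeta_1$ have stationary measure $\min(r(x),r(y))\,\mu(dx)\mu(dy)$. With $B_s=\{r>s\}$, we have $\min(r(x),r(y))=\int_0^\infty1_{B_s}(x)1_{B_s}(y)\,ds$. Hence
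$$\mathcal H_1(g)=\int_0^\infty\Big(\mu(B_s)\,\mu(g^21_{B_s})-\mu(g1_{B_s})^2\Big)ds,\tag{18}$$
and the integrand is nonnegative.

(a) Subtract a constant from $g$ so that $\mu(g)=0$. Then (18) gives
$$\mathcal H_1(g)\le\mu(g^2)\int_0^\infty\mu(B_s)\,ds=\mu(g^2)\,\mu(r)=\operatorname{Var}_\mu(g).$$
Now (16) gives $\mathcal F_A\ge\mathcal F_\ell$, and (17) orders the variances.

(b) As $s_0\uparrow\operatorname{ess\,sup}r$, we have $\mu(r\wedge s_0)\uparrow1$. Choose $s_0$ with $\mu(B_{s_0})>0$ and $\ell\,\mu(r\wedge s_0)>c$. Since $\mu$ is nonatomic, $B_{s_0}$ splits into two parts of equal $\mu$-measure. Let $g$ be $1$ on one part, $-1$ on the other, and $0$ elsewhere.

For $s\le s_0$, the integrand in (18) equals $\mu(B_s)\operatorname{Var}_\mu(g)$. Therefore
$$\ell\,\mathcal H_1(g)\ge\ell\,\mu(r\wedge s_0)\operatorname{Var}_\mu(g)>c\operatorname{Var}_\mu(g).$$
Take $\zeta_0=(1-\varepsilon)\,\mathrm{id}+\varepsilon\zeta_1$. For small $\varepsilon>0$, (16) gives $\mathcal F_A(g)<\mathcal F_\ell(g)$. The function $f=-L_\ell g$ is bounded and centered, and $\pi(fg)=\mathcal F_\ell(g)$. By (17),
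$$\sigma_A^2(f)\ge4\mathcal F_\ell(g)-2\mathcal F_A(g)>2\mathcal F_\ell(g)=\sigma_\ell^2(f).\qquad∎$$

Both variances in Theorem B.2 refer to continuous time. The discrete-time MH chain has asymptotic variance $\sigma_\ell^2(f)-\operatorname{Var}_\pi(f)$. Against that chain, part (a) therefore holds up to the additive term $\operatorname{Var}_\pi(f)$. This term is attained when $\mu=\zeta_0(x,\cdot)=\pi$, $a=1-\ell$ and $c=\ell$.
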